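\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\val}{val}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Ab}{A_{\mathrm{base}}}

\begin{document}

\title{Asymmetry Without an Optimum: The Asymptotic Private Information Retrieval
Capacity of a Binary Linear Code Can Be Transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

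\begin{abstract}
We study private information retrieval (PIR) from noncolluding nodes that store files with a fixed
linear code. Lin, Kumar, Rosnes, and Graell i Amat showed that unequal downloads from the nodes can
raise the PIR rate, and gave a sequence of increasingly code-dependent protocols. We show that such
improvements need not come to an end. We construct a binary linear code whose asymptotic PIR
capacity, i.e., the limit of the capacity as the number of files grows, is transcendental. For this
code, every protocol whose file size and download are fixed independently of the number of files is
strictly outperformed by another such protocol. The result follows from a general theorem: the
supremum of any integer combination of normalized ranks of binary matrix polynomials is, up to an
affine map, the optimal asymptotic download cost of some binary linear code. The converse covers
nonlinear protocols and uses the entropic polynomial Freiman--Ruzsa theorem. It also follows that
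every real number field is generated by the asymptotic PIR capacity of a binary linear code. In
contrast, under equal downloads a known protocol is optimal for every linear code of minimum
distance at least two.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.} \cite{CGKS}, lets a user
download one of several files from a set of nodes while hiding from each node which file is wanted.
In a coded distributed storage system (DSS), the files are encoded with an $[n,k]$ linear code, and
each of the $n$ nodes holds one code coordinate.

The PIR rate of a protocol is the size of the file divided by the size of the download, and the
supremum of the achievable rates is the PIR capacity. For noncolluding nodes, the capacity was found
by Sun and Jafar for replication \cite{SJ} and by Banawan and Ulukus for maximum distance separable
(MDS) codes \cite{BU}. As the number of files grows, the latter tends to $1-k/n$. This limit is
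attained by a \emph{file-independent} protocol, whose file size and download do not depend on the
number of files \cite{TGE}.

Kumar \emph{et al.} \cite{KLRG} attained the same rates for a larger class, the \emph{MDS-PIR
capacity-achieving} codes, and Lin \emph{et al.} \cite{LKRG,LKRGfull} proved the matching converse.
For the remaining codes, \cite{LKRG} gave three \emph{asymmetric} protocols, Protocols~A, B, and~C,
which download different amounts from different nodes and improve on the symmetric protocols of
\cite{KLRG}. It left open what the capacity of an arbitrary linear code is. In all the solved cases
above, the asymptotic capacity is rational and a file-independent protocol attains it. One may
therefore hope that, for each code, enough tailoring in the spirit of Protocol~C ends in an optimal
protocol.

In this paper, we show that this is false. We first observe that symmetric protocols leave no room
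for improvement over \cite{KLRG}. We then prove that, once asymmetry is allowed, every problem of
optimizing an integer combination of normalized ranks of binary matrix polynomials is realized
exactly by the asymptotic PIR capacity of a binary linear code (Theorem~\ref{thm:main}).
Achievability is by a linear file-independent protocol, Protocol~D, and the converse holds for all
protocols, linear or not. As a consequence, the asymptotic capacity can be transcendental, and it
can generate any prescribed real number field (Theorem~\ref{thm:values}). When it is irrational, no
file-independent protocol is optimal (Corollary~\ref{cor:nobest}). To the best of our knowledge, no
linear storage code with an irrational asymptotic PIR capacity was known in this model.

The closest phenomena we know of come from network coding and matroid theory. Dougherty
\emph{et al.} \cite{DFZ} gave a network whose coding capacity is not attained, and Chan and Grant
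\cite{CG} encoded entropy functions in the capacity regions of networks. Encoding matrix equations
by subspaces is the classical von Staudt construction; see \cite{KY} for an approximate version. The
cones of dimension vectors of subspaces are the subject of the recent preprints \cite{NP,UL}. Our
Lemma~\ref{lem:tests} belongs to this tradition, and we claim no priority for the richness of rank
optimization itself. The contribution is its exact transfer to PIR. In PIR there are no link
capacities or decoding demands to prescribe, only a generator matrix, and the capacity is a single
number. Every constraint, including linearity, must thus be enforced by a finite price in download.
For linearity, this price is supplied by the polynomial Freiman--Ruzsa theorem of Gowers, Green,
Manners, and Tao \cite{GGMT}.

\section{Preliminaries and System Model}

\subsection{Notation and Definitions}

Let $\Nat{a}=\{1,\ldots,a\}$ and $(x)^+=\max\{x,0\}$. We write $\rk$ for rank, $\im$ for column
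space, $\oplus$ for the block diagonal sum, and $\bm G|_{\set F}$ for the columns of $\bm G$ indexed
by $\set F$. Entropy $\HH$ and mutual information $\II$ are in bits. The $j$-th generalized Hamming
weight $d_j$ of a code is the least support size among its $j$-dimensional subcodes. A real number
field is a subfield of $\mathbb R$ of finite degree over $\mathbb Q$.

\subsection{System Model}

We use the model of \cite{LKRG}. There are $f$ independent files $\bm X^{(1)},\ldots,\bm X^{(f)}$,
each a uniformly random $\beta\times k$ matrix over $\GF(q)$. Its $\beta$ rows are called stripes.
Let $\bm G$ generate an $[n,k]$ code $\set C$. Node $l$ stores the $l$-th column of
$\bm X^{(m)}\bm G$ for every $m\in\Nat f$. From Section~\ref{sec:results} on, $q=2$.

\subsection{Privacy Model}

\begin{definition}
To retrieve $\bm X^{(m)}$, the user draws queries $Q^{(m)}=(Q^{(m)}_1,\ldots,Q^{(m)}_n)$
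independently of the files. Node $l$ returns a response $A^{(m)}_l$ of $\DD_l$ symbols, which is an
arbitrary function of $Q^{(m)}_l$ and its content. This is a PIR protocol if the distribution of
each $Q_l^{(m)}$ does not depend on $m$ (privacy), and the queries and responses determine
$\bm X^{(m)}$ (recovery).
\end{definition}

\subsection{PIR Rate and Capacity}

The download is $\DD=\sum_l\DD_l$ and the rate is $\RR=\beta k/\DD$. The capacity $\CC_f(\set C)$ is
the supremum of $\RR$ over all $\beta$ and all protocols. It is nonincreasing in $f$, since a file
can be fixed to zero, and its limit $\CC_\infty(\set C)$ is the asymptotic capacity. A
\emph{file-independent} protocol is a family of protocols, one for each $f$, that share the same
$\beta$ and $\DD$. A protocol is \emph{symmetric} if $\DD_1=\cdots=\DD_n$.

\subsection{Symmetric Protocols}

A PIR achievable rate matrix \cite{KLRG} is a $\nu\times n$ binary matrix with column weight
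$\kappa$ in which the support of every row contains an information set. Given one with $\kappa<\nu$,
the symmetric Protocol~1 of \cite{KLRG} has rate
\[
\RR_{f,\mathsf S}=\frac{(\nu-\kappa)k}{\kappa n}\Bigl[1-\Bigl(\frac\kappa\nu\Bigr)^f\Bigr]^{-1}.
\]
A code is MDS-PIR capacity-achieving if $\kappa/\nu=k/n$ is possible. Its capacity is then
$(1-k/n)/(1-(k/n)^f)$ \cite[Thm.~3]{LKRG}. The following consequence shows that the behavior
exhibited in this paper is due to asymmetry.

\begin{proposition}
For every linear code with $d_1\ge2$ and every $f$, no symmetric protocol has a larger rate than
Protocol~1 with the smallest possible $\kappa/\nu$.
\end{proposition}
\begin{IEEEproof}
By Edmonds' theorem \cite{Edm}, a matroid of rank $k$ has $\nu$ disjoint bases if and only if, for
all $j$, every set of rank $k-j$ omits at least $\nu j$ elements. Apply this to $\bm G$ with each
column repeated $\kappa\le\nu$ times. It shows that a rate matrix exists if and only if
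$\kappa d_j\ge\nu j$ for all $j$, so the smallest $\kappa/\nu$ is $\max_j j/d_j<1$. Take a subcode
that attains this maximum, and puncture it to its support. By the same criterion, this $[d_j,j]$
code is MDS-PIR capacity-achieving. If all stripes are restricted to the subcode, a symmetric
protocol for $\set C$ becomes a protocol for the $[d_j,j]$ code with download $d_j\DD/n$. Hence
$\beta jn/(d_j\DD)\le(1-\kappa/\nu)/(1-(\kappa/\nu)^f)$, which is $\RR\le\RR_{f,\mathsf S}$.
\end{IEEEproof}

\section{PIR Capacity for Codes Built From Rank Programs}
\label{sec:results}

In this section, we state our main results.

\begin{definition}
A \emph{rank program} is a finite expression $\Phi=\sum_j c_j\rk\bm P_j$, where the $c_j$ are
integers of either sign and each $\bm P_j$ is a matrix of polynomials over $\GF(2)$ in noncommuting
variables $Z_1,Z_2,\ldots$ Let $\Phi^*(\mu)$ be the maximum of $\Phi$ when the variables range over
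the binary $\mu\times\mu$ matrices and $1$ stands for the identity. The \emph{value} of $\Phi$ is
$\val(\Phi)=\sup_{\mu\ge1}\Phi^*(\mu)/\mu$.
\end{definition}

\begin{theorem}
\label{thm:main}
For every rank program $\Phi$, there are a binary linear $[n,k]$ code $\set C$ and integers $a$ and
$M\ge1$ such that $\lambda=a-M\val(\Phi)$ satisfies
\[
\frac k\lambda\le\CC_f(\set C)\le\frac k\lambda+\frac kf\qquad\text{for all }f.
\]
In particular, $\CC_\infty(\set C)=k/\lambda$. Linear file-independent protocols achieve rates
arbitrarily close to $k/\lambda$.
\end{theorem}
\begin{IEEEproof}
The code and the protocol are given in Section~\ref{sec:protocol}. For the converse, see
Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{theorem}
\label{thm:values}
The codes of Theorem~\ref{thm:main} include the following.
\begin{enumerate}
\item A code with $1/\CC_\infty(\set C)=a_1-a_2\vartheta$, where $a_1$ and $a_2>0$ are rational and
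\[
\vartheta=\sum_{i\ge0}2^{-2^i-2i}=0.566467\ldots
\]
For this code, $\CC_\infty(\set C)$ is transcendental.
\item For every real number field $\mathbb K$, a code with
$\mathbb Q(\CC_\infty(\set C))=\mathbb K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:values}.
\end{IEEEproof}

\begin{corollary}
\label{cor:nobest}
Let $\set C$ be a code from Theorem~\ref{thm:main} with irrational $\CC_\infty(\set C)$. For each
$\beta$ and all sufficiently large $f$, every protocol with $\beta$ stripes has rate at most
$\beta k/\lceil\beta\lambda\rceil<\CC_\infty(\set C)$. Hence, for every file-independent protocol
there is a linear file-independent protocol of strictly larger rate.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, $\DD\ge\beta/(1/\lambda+1/f)$. The right-hand side tends to the
irrational number $\beta\lambda$, and $\DD$ is an integer. The last claim follows from the last
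sentence of Theorem~\ref{thm:main}.
\end{IEEEproof}

We remark that the converse uses the download only through
$\sum_l\HH(A_l^{(m)}\mid Q^{(m)})\le\DD$. Both theorems thus remain true if the response lengths may
depend on the queries and $\DD$ is the expected download. Corollary~\ref{cor:nobest} is for the
fixed-length model.

\section{The Storage Codes and an Asymmetric PIR Protocol}
\label{sec:protocol}

In this section, we construct the codes and prove achievability. We begin with an example of the
basic mechanism.

\subsection{A Parity Check Creates a Demand for Interference}

\begin{example}
Let five nodes store $y$, $y$, $u_1$, $u_2$, and $y+u_1+u_2$, and let $\beta=1$. Write
$\bm y,\bm u_1,\bm u_2\in\GF(2)^f$ for the values of these symbols in all files. For a uniformly
random $2\times f$ matrix $\bm\Theta$ with first row $\bm\theta$, the user asks for
\[
\bm\Theta\bm y,\quad \bm\theta\bm y+y^{(m)},\quad
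\bm\Theta\bm u_1+\binom{u_1^{(m)}}{0},\quad
\bm\Theta\bm u_2+\binom{0}{u_2^{(m)}},\quad
\bm\Theta(\bm y+\bm u_1+\bm u_2).
\]
The first two responses give $y^{(m)}$. The sum of the last three gives $u_1^{(m)}$ and $u_2^{(m)}$
once the interference $\bm\Theta\bm y$ is removed.
\end{example}

In general, $s+1$ unreplicated nodes whose symbols add up to $y$ make the user learn $s\beta$
interference symbols of $y$, but they do not dictate which ones. We use this freedom to let the user
choose subspaces, and design the code so that a better choice saves download.

\subsection{From Rank Programs to Subspace Tests}

A \emph{test} on subspaces $\set V_1,\ldots,\set V_r$ of a finite-dimensional binary space is a
nonempty family $\set T$ of pairwise disjoint nonempty subsets of $\Nat r$. Its \emph{score} is
\[
g_{\set T}(\set V)=\dim\sum_{\set S\in\set T}\ \bigcap_{i\in\set S}\set V_i .
\]

\begin{lemma}
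\label{lem:tests}
For every rank program $\Phi$, there are positive integers $t_1,\ldots,t_r$, tests
$\set T_1,\ldots,\set T_T$ with $T\ge1$, and an integer $c$ such that the following holds for every
$\mu$. The maximum $g^*(\mu)$ of $g(\set V)=\sum_{\tau}g_{\set T_\tau}(\set V)$ subject to
$\dim\set V_i=t_i\mu$ equals $c\mu+\Phi^*(\mu)$. Moreover, for some maximizer, every intersection
that occurs in a test has dimension at least $\mu$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tests}.
\end{IEEEproof}

We put $\gamma=\sup_\mu g^*(\mu)/\mu=c+\val(\Phi)$.

\subsection{The Storage Code}

Let
\[
K=25T,\qquad M=2Kr,\qquad s_i=Mt_i\quad(i\in\Nat r),\qquad s_0=1+\sum_{i=1}^r s_i .
\]
The code has $r+T$ distinguished message symbols $y_1,\ldots,y_r,w_1,\ldots,w_T$, called
\emph{hubs}. Each hub $v$ has a \emph{demand} $s(v)\ge2K$, namely $s(y_i)=s_i$ and $s(w_\tau)=s_0$.

Let $\sigma$ be a nonzero sum of hubs. A \emph{chain} of length $\ell$ with sum $\sigma$ introduces
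$\ell-1$ new message symbols $u_1,\ldots,u_{\ell-1}$, which occur nowhere else. Its \emph{links} are
these symbols and $u_\ell=\sigma+u_1+\cdots+u_{\ell-1}$. The code $\set C$ consists of the following
chains, and each node stores one link.
\begin{center}
\begin{tabular}{lllcc}
\hline
Type & One for each & Sum & Length & Nodes per link\\
\hline
base chain & $i\in\Nat r$ & $y_i$ & $K$ & 2\\
test chain & $\tau\in\Nat T$, $\set S\in\set T_\tau$ & $w_\tau+\sum_{i\in\set S}y_i$ & $2K+1$ & 2\\
filler chain & $\tau\in\Nat T$ & $w_\tau$ & $2K+2$ & 2\\
tail & hub $v$ & $v$ & $s(v)+1$ & 1\\
\hline
\end{tabular}
\end{center}
The links determine all message symbols, so $k$ is the number of message symbols. The chains other
than the tails form the \emph{core}, whose links have rank $k-\sum_v s(v)$. Define
\begin{equation}
\lambda_0=k+\sum_v s(v)^2+K\sum_{i=1}^r s_i+(2K+2)Ts_0,\qquad \lambda=\lambda_0-M\gamma .
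\label{eq:lambda}
\end{equation}
This is the $\lambda$ of Theorem~\ref{thm:main}, with $a=\lambda_0-Mc$.

\subsection{Protocol D: A File-Independent Asymmetric PIR Protocol}

Fix $\beta$, and take a maximizer $\set V_1,\ldots,\set V_r\subseteq\GF(2)^N$ as in
Lemma~\ref{lem:tests} for $\mu=M\beta$, with $N\ge s_0\beta$. We assign to each chain $e$ a matrix
$\bm E_e$ with $N$ columns and at least $\beta$ rows, all of them linearly independent.
\begin{itemize}
\item The base chain and the tail of $y_i$ get a basis of $\set V_i$, which has $s_i\beta$ vectors.
\item For each $\tau$, choose $\beta$ vectors from each intersection
$\bigcap_{i\in\set S}\set V_i$, $\set S\in\set T_\tau$, keeping all chosen vectors independent. This
is possible since there are at most $r$ intersections, each of dimension at least $r\beta$. Extend
these vectors to a basis of the sum of the intersections, again using vectors from the
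intersections. Each test chain gets the vectors taken from its own intersection.
\item The filler chain of $w_\tau$ gets $s_0\beta-g_{\set T_\tau}(\set V)\ge\beta$ further vectors
that keep this set independent. The tail of $w_\tau$ gets all $s_0\beta$ vectors.
\end{itemize}

For a link or hub $u$, let $\bm u\in\GF(2)^{\beta f}$ list its values in all stripes, and let
$\bm u^{(m)}\in\GF(2)^\beta$ be the part from the requested file. Fix a basis $\set B$ among the
core links. The user draws a uniformly random $N\times\beta f$ matrix $\bm\Theta$ and requests the
following.
\begin{enumerate}
\item For each link $u$ of a core chain $e$, the first node storing $u$ returns
$\bm E_e\bm\Theta\bm u$. If $u\in\set B$, the second node returns the first $\beta$ entries of this
vector plus $\bm u^{(m)}$. Otherwise, it returns nothing.
\item In the tail $e$ of a hub $v$, the node storing $u_j$ returns $\bm E_e\bm\Theta\bm u_j$. If
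$j\le s(v)$, it adds $\bm u_j^{(m)}$ to the $j$-th block of $\beta$ entries.
\end{enumerate}

\emph{Privacy.} A query is the coefficient matrix of the requested response. It is the sum of a
fixed matrix and $\bm E\bm\Theta$, where $\bm E$ has independent rows. It is therefore uniform for
every $m$.

\emph{Recovery.} Step~1 gives $\bm u^{(m)}$ for all $u\in\set B$. Summing the first responses along
a core chain with sum $\sigma$ gives $\bm E_e\bm\Theta\bm\sigma$. For a test chain, the rows of
$\bm E_e$ lie in $\set V_i$ for all $i\in\set S$, so the base chains allow the user to remove each
$\bm E_e\bm\Theta\bm y_i$. Consequently, the user knows $\bm E_e\bm\Theta\bm v$ for the tail $e$ of
every hub $v$. Adding this to the sum of the responses of the tail gives
$\bm u^{(m)}_1,\ldots,\bm u^{(m)}_{s(v)}$. This determines $\bm X^{(m)}$.

\emph{Download.} The first nodes of the base chains send $K\beta\sum_{i=1}^r s_i$ bits. Those of the
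test and filler chains of $w_\tau$ send $(2K+2)s_0\beta-g_{\set T_\tau}(\set V)$ bits. The second
nodes send $\beta(k-\sum_v s(v))$ bits, and the tails send $\beta\sum_v s(v)(s(v)+1)$ bits. In total,
\[
\DD=\lambda_0\beta-g^*(M\beta)
\]
for every $f$. Direct sums give $Mg^*(\beta)\le g^*(M\beta)\le\gamma M\beta$, so
$\inf_\beta\DD/\beta=\lambda$. This proves the achievability part of Theorem~\ref{thm:main}, and
shows that $\lambda\ge k$.

\section{Conclusion}

We showed that the asymptotic PIR capacities of binary linear storage codes realize, up to affine
maps of the download cost, the values of all rank programs. In particular, they can be
transcendental, and then the improvement of file-independent protocols by asymmetry has no last
step. Our codes are very long, and we made no attempt to shorten them. For a fixed number of files
$f$, we determined their capacity only to within $k/f$, and we have not shown that it can be
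irrational.

\appendices

\section{Proof of Lemma~\ref{lem:tests}}
\label{app:tests}

We transform the problem in four steps. A \emph{form} is an integer combination of $\mu$ and of ranks
or dimensions. No coefficient below depends on $\mu$.

\emph{Step 1: Linear entries.} We use Higman's linearization trick. Over $\GF(2)$,
\[
\rk\begin{pmatrix}\bm P&\bm a\\ \bm b&\bm I_\mu\end{pmatrix}=\mu+\rk(\bm P+\bm a\bm b).
\]
Let the block column $\bm a$ and the block row $\bm b$ have one nonzero entry each. We can then
delete a monomial $p_1p_2$ from an entry of $\bm P_j$ at the price of new entries $p_1$, $p_2$, and
$1$. Repeating this, we turn $\Phi$ into a form in which all entries of all $\bm P_j$ are among the
symbols $0,1,Z_1,Z_2,\ldots$

\emph{Step 2: One unconstrained block matrix.} Start with $\bigoplus_j\bm P_j$. For each variable in
turn, append a row and a column filled with that variable. Finally, append a row and a column filled
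with $1$, called the \emph{border}. In the resulting $p\times p$ pattern, any two positions with the
same nonzero symbol are connected through positions with that symbol by moves along rows and
columns.

Let $\bm L=(\bm L_{ij})$ be a $p\times p$ array of $\mu\times\mu$ blocks, and read $\Phi$ as a form
in the ranks of block submatrices of $\bm L$. Adding a matrix of rank $\epsilon$ to $\bm L$ changes
any such form by $O(\epsilon)$.

Suppose first that all border blocks equal $\bm I$. Let $\partial_1$ be the sum of the ranks of the
blocks in zero positions, plus the sum of $\rk(\bm L_{ij}-\bm L_{i'j'})$ over all pairs of positions
that share a row or a column and carry the same nonzero symbol. This is a form in submatrix ranks,
because
\[
\rk(\bm L_{ij}-\bm L_{ij'})=\rk\begin{pmatrix}\bm L_{ij}&\bm L_{ij'}\\ \bm I&\bm I\end{pmatrix}-\mu
\qquad(i<p),
\]
and similarly for columns. The form $\partial_1$ vanishes on evaluations of the pattern. By
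connectivity, $\bm L$ differs from some evaluation by a matrix of rank at most $p^2\partial_1$.
Hence, for a large integer $C_1$, the maximum of $\Phi-C_1\partial_1$ over such $\bm L$ is
$\Phi^*(\mu)$.

Multiplying block rows and block columns by invertible matrices preserves all submatrix ranks. The
maximum of this form is thus unchanged if the border blocks are only required to be invertible. An
arbitrary $\bm L$ acquires invertible border blocks after a change of rank at most
$\partial_2=\sum_{\mathrm{border}}(\mu-\rk\bm L_{ij})$. Therefore, for a large integer $C_2$, the
form $\Psi=\Phi-C_1\partial_1-C_2\partial_2$ has maximum $\Phi^*(\mu)$ over all $\bm L$, and the
maximum is attained with identity border.

\emph{Step 3: Subspaces.} Take $\mu$-dimensional subspaces
$\set F_1,\ldots,\set F_p,\set G_1,\ldots,\set G_p$. A set as a subscript denotes the sum of the
corresponding subspaces. In $\Psi$, replace the rank of the submatrix with block rows $\set I$ and
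block columns $\set J$ by
\begin{equation}
\dim(\set G_{\set I}+\set F_{\Nat p\setminus\set J})-(p-|\set J|)\mu .
\label{eq:sub}
\end{equation}
Then subtract $C_3(\epsilon_1+\epsilon_2)$, where
\[
\epsilon_1=p\mu-\dim\set F_{\Nat p},\qquad
\epsilon_2=\dim(\set F_{\Nat p}+\set G_{\Nat p})-\dim\set F_{\Nat p}.
\]
Call the result $\Gamma$. If the $\set F_j$ are the coordinate blocks and the $\set G_i$ are the row
spaces of the block rows of a maximizer with identity border, then $\Gamma=\Phi^*(\mu)$.

For arbitrary subspaces, stack bases of the $\set F_j$ and of the $\set G_i$ into matrices $\bm F$
and $\bm G'$. Projecting onto $\set F_{\Nat p}$ gives an $\bm L$ with
$\rk(\bm G'-\bm L\bm F)\le\epsilon_2$, and right multiplication by $\bm F$ lowers any rank by at
most $\epsilon_1$. Thus \eqref{eq:sub} is within $\epsilon_1+\epsilon_2$ of the rank of the
corresponding submatrix of $\bm L$. For a large integer $C_3$, we get
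$\Gamma\le\Psi(\bm L)\le\Phi^*(\mu)$.

\emph{Step 4: Tests.} Rename the subspaces $\set V_1,\ldots,\set V_{2p}$. Up to a multiple of $\mu$,
the form $\Gamma$ is a sum of terms $\pm\dim\set V_{\set S}$ with $\set S\neq\emptyset$. A positive
term is the score of the test $\{\{i\}:i\in\set S\}$. For each negative term, introduce two new
subspaces $\set V',\set V''$ of dimension $|\set S|\mu$, and let $\set W=\set V'\cap\set V''$. Since
$\dim\set V_{\set S}\le\dim\set W+\sum_{i\in\set S}(\mu-\dim(\set V_i\cap\set W))$, we have
\[
\dim(\set V'+\set V'')+\sum_{i\in\set S}\dim(\set V_i\cap\set V'\cap\set V'')
\le3|\set S|\mu-\dim\set V_{\set S}.
\]
Equality holds if $\set W=\set V_{\set S}$, which can be arranged after enlarging the ambient space.
Replace the negative term by the left-hand side, which is a sum of scores. This shifts the maximum
by $3|\set S|\mu$. With the choice $\set W=\set V_{\set S}$, every intersection in a test equals one
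of the subspaces, and so has dimension at least $\mu$. Adding the test $\{\{1\}\}$, whose score is
always $\mu$, ensures that $T\ge1$.\hfill\IEEEQED

\section{Proof of the Converse of Theorem~\ref{thm:main}}
\label{app:converse}

Fix any protocol for $\set C$ and put $b=\beta-\DD/f$. We show that $\DD\ge b\lambda$, which is
equivalent to $\RR\le k/\lambda+k/f$. We may assume that $b>0$.

\subsection{A Constraint on the Interference}

As in \cite{SJ,BU,LKRGfull}, we condition on the files one at a time. We stop at a step where the
entropies hardly change.

\begin{lemma}
\label{lem:stat}
There is an $m\in\Nat f$ such that, with $A_l=A_l^{(m)}$, $A=(A_1,\ldots,A_n)$, and
$\Omega=(Q^{(m)},\bm X^{(1)},\ldots,\bm X^{(m)})$, we have $\DD\ge\beta k+\HH(A\mid\Omega)$ and
\begin{equation}
\sum_{l\notin\set F}\HH(A_l\mid\Omega)-\HH(A\mid A_{\set F},\Omega)\ge b\,(k-\rk\bm G|_{\set F})
\label{eq:stat}
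\end{equation}
for every $\set F\subseteq\Nat n$ with $\rk\bm G|_{\set F}<k$.
\end{lemma}
\begin{IEEEproof}
Let $a_l(j)=\HH(A_l^{(m)}\mid Q^{(m)},\bm X^{(1)},\ldots,\bm X^{(j)})$. The queries are independent
of the files, so $a_l(j)$ depends on them only through the distribution of $Q_l^{(m)}$. By privacy,
it does not depend on $m$. It is nonnegative and nonincreasing in $j$, and $\sum_l a_l(0)\le\DD$.
Hence, some $m$ satisfies $\sum_l(a_l(m-1)-a_l(m))\le\DD/f$. Let $\Omega'$ be $\Omega$ without
$\bm X^{(m)}$. By recovery,
\[
\sum_{l\notin\set F}a_l(m-1)\ge\HH(A\mid A_{\set F},\Omega')
=\HH(\bm X^{(m)}\mid A_{\set F},\Omega')+\HH(A\mid A_{\set F},\Omega).
\]
The first term on the right is at least $\beta(k-\rk\bm G|_{\set F})$, which is its value when
$A_{\set F}$ is replaced by the entire content of the nodes in $\set F$. Taking $\set F=\emptyset$
gives the first claim. Replacing $a_l(m-1)$ by $a_l(m)$ loses at most $\DD/f$ in total, which gives
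\eqref{eq:stat}.
\end{IEEEproof}

From now on, all information measures and independence statements are conditional on $\Omega$, which
we omit. A message symbol now stands for the vector of its values in the remaining $N=\beta(f-m)$
stripes. These vectors are independent and uniform on $\GF(2)^N$, and each response is a function of
one link. Write $y=(y_i)_i$ and $w=(w_\tau)_\tau$.

For a chain $e$ with sum $\sigma_e$ and length $\ell_e$, let $A_e$ collect its responses, and put
$z_e=\II(\sigma_e;A_e)$. The links of $e$ are independent, and $\sigma_e$ is independent of any
$\ell_e-1$ of them. Thus, the responses for each single link have entropy at least $z_e$, and
\begin{equation}
\HH(A_e)\ge\ell_ez_e,\qquad\HH(A_e\mid\sigma_e)\ge(\ell_e-1)z_e .
\label{eq:chain}
\end{equation}
Given $(y,w)$, the $A_e$ are independent, and the distribution of $A_e$ depends only on $\sigma_e$.
So, if $A'$ collects the responses of any other chains,
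\begin{equation}
\II(y,w;A_e\mid A')\le\HH(A_e)-\HH(A_e\mid\sigma_e)=z_e .
\label{eq:add}
\end{equation}
We write $z_i$, $z^{\mathrm{fill}}_\tau$, and $z^{\mathrm{tail}}_v$ for the values of $z_e$ on the
base chains, filler chains, and tails. The responses of all base chains, of the core, and of all
tails are denoted by $\Ab$, $A_{\mathrm{core}}$, and $A_{\mathrm{tail}}$. Finally, $A_{-v}$ collects
all responses outside the tail of $v$.

\subsection{The Tails Enforce the Demands}

Let $\set F$ be the complement of a union of tails. All links of all tails are independent, so the
left-hand side of \eqref{eq:stat} equals $\II(A_{\Nat n\setminus\set F};A_{\set F})$. Moreover,
$k-\rk\bm G|_{\set F}$ is the sum of the demands of these tails. The responses of the tail of $v$
are independent of $A_{-v}$ given $v$. For a single tail, data processing therefore gives
\begin{equation}
z_v^{\mathrm{tail}}\ge b\,s(v),\qquad\II(v;A_{-v})\ge b\,s(v).
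\label{eq:demand}
\end{equation}
For all tails together, we obtain
\[
\II(y,w;A_{\mathrm{tail}}\mid A_{\mathrm{core}})
=\sum_v z_v^{\mathrm{tail}}-\II(A_{\mathrm{tail}};A_{\mathrm{core}})\le x,
\qquad\text{where }x=\sum_v\bigl(z_v^{\mathrm{tail}}-b\,s(v)\bigr).
\]

Let $Z$ be the sum of $z_e$ over all test and filler chains, and put $\eta=x+Z-bTs_0$. By the last
display and \eqref{eq:add}, $\II(y,w;A\mid\Ab)\le Z+x$. The $w_\tau$ are independent of each other
and of $(y,\Ab)$, so \eqref{eq:demand} gives
\begin{equation}
\II(w;A\mid y,\Ab)\ge\sum_\tau\II(w_\tau;A)\ge bTs_0 .
\label{eq:w}
\end{equation}
Subtracting, we find that $\eta$ bounds what the other chains reveal about $y$:
\begin{equation}
0\le\II(y;A\mid\Ab)\le\eta .
\label{eq:leak}
\end{equation}

This has two consequences. First, $bs_i\le\II(y_i;A)=z_i+\II(y_i;A\mid\Ab)$, and the $y_i$ are
independent given $\Ab$. Hence,
\begin{equation}
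\sum_{i=1}^r(bs_i-z_i)^+\le\eta .
\label{eq:short}
\end{equation}
Second, let $J_\tau$ be the mutual information between $w_\tau$ and the responses of the base chains
together with the test chains of $w_\tau$. Expand $\II(w_\tau;A_{-w_\tau})$ by the chain rule, taking
first these responses, then those of the filler chain of $w_\tau$, and then the remaining responses
$A''$. The second term is at most $z^{\mathrm{fill}}_\tau$ by \eqref{eq:add}. Given $y$, the variable
$A''$ is independent of $w_\tau$ and the earlier responses jointly, so the third term is at most
$\II(y;A''\mid\Ab)\le\eta$. Thus, by \eqref{eq:demand},
\begin{equation}
z_\tau^{\mathrm{fill}}\ge bs_0-J_\tau-\eta .
\label{eq:fill}
\end{equation}

\subsection{Replacing the Responses by Subspaces}

Let $Kh_i$ be the entropy of the responses of the base chain of $y_i$. Put
$\delta_i=h_i-\min\{z_i,bs_i\}$ and $\delta=\sum_{i=1}^r\delta_i$. By \eqref{eq:chain},
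$\delta_i\ge0$.

For independent random vectors $X,X'$ in $\GF(2)^N$, let
$d[X;X']=\HH(X+X')-\frac12\HH(X)-\frac12\HH(X')$. The entropic polynomial Freiman--Ruzsa theorem
\cite[Thm.~1.8]{GGMT} states that there is a subspace $\set U$ such that an independent uniform
vector $U$ on $\set U$ satisfies $d[X;U]\le6\,d[X;X']$. Since $\HH(X+U)$ is at least $\HH(X)$ and at
least $\dim\set U$, it follows that
\begin{equation}
\HH(X+U)-\HH(X)\le12\,d[X;X'],\qquad\HH(X)-\dim\set U\le12\,d[X;X'] .
\label{eq:pfr}
\end{equation}

\begin{lemma}
\label{lem:lin}
$\sum_\tau J_\tau\le\gamma Mb+25T\delta$.
\end{lemma}
\begin{IEEEproof}
In the base chain of $y_i$, select the two links whose responses have the smallest entropies
$h_i'\le h_i''$. Then $h_i'\le h_i$ and $h_i'+h_i''\le2h_i$. Now fix a value of $(\Omega,\Ab)$, and
let $\EE$ denote the average over this value. The links of the base chains remain independent. Let
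$X_i$ and $X_i'$ be the selected links under this conditioning. We have $\EE\,\HH(X_i)=N-h_i'$ and
$\EE\,\HH(X_i')=N-h_i''$. Adding the other links cannot lower entropy, so
$\EE\,\HH(X_i+X_i')\le\HH(y_i\mid\Ab)=N-z_i$. Hence,
\[
\EE\,d[X_i;X_i']\le h_i-z_i\le\delta_i .
\]
Take $\set U_i$ and $U_i$ as in \eqref{eq:pfr}, with the $U_i$ independent of each other and of
everything else. Put $\set V_i=\set U_i^\perp$ and $\epsilon_i=\HH(X_i+U_i)-\HH(X_i)$. Then
\begin{equation}
\EE\,\epsilon_i\le12\delta_i,\qquad\EE\dim\set V_i\le h_i+12\delta_i\le bs_i+13\delta_i .
\label{eq:dims}
\end{equation}

Next, fix $\tau$. For $\set S\in\set T_\tau$, let $X_{\set S}$, $U_{\set S}$, and $\set U_{\set S}$
denote sums over $i\in\set S$. Let $O_{\set S}=w_\tau+X_{\set S}$, let $\bar O_{\set S}$ be its
coset modulo $\set U_{\set S}$, and let $O$ and $\bar O$ be the corresponding tuples. Revealing the
sums of the test chains and all base links other than the $X_i$ shows that
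$J_\tau\le\EE\,\II(w_\tau;O)$.

The tuple $\bar O$ depends on $w_\tau$ only through its coset modulo
$\bigcap_{\set S}\set U_{\set S}$, so
\[
\II(w_\tau;\bar O)\le N-\dim\bigcap_{\set S}\set U_{\set S}=g_{\set T_\tau}(\set V).
\]
The sets $\set S$ are disjoint, so the $X_{\set S}$ are independent, and
\begin{align*}
\II(w_\tau;O\mid\bar O)
&\le\sum_{\set S}\bigl(\dim\set U_{\set S}-\HH(X_{\set S}\mid X_{\set S}\bmod\set U_{\set S})\bigr)\\
&=\sum_{\set S}\bigl(\HH(X_{\set S}+U_{\set S})-\HH(X_{\set S})\bigr)\le\sum_{i=1}^r\epsilon_i .
\end{align*}
For the last step, add the $U_i$ one at a time and use the Kaimanovich--Vershik inequality: if $Y$
is independent of $(X_i,U_i)$, then
\[
\HH(Y+X_i+U_i)-\HH(Y+X_i)=\II(U_i;Y+X_i+U_i)\le\II(U_i;X_i+U_i)=\epsilon_i .
\]
Summing over $\tau$ gives $\sum_\tau J_\tau\le\EE\,g(\set V)+12T\delta$.

Finally, we claim that for every real $\mu>0$,
\begin{equation}
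\EE\,g(\set V)\le\gamma\mu+T\sum_{i=1}^r(\EE\dim\set V_i-t_i\mu)^+ .
\label{eq:avg}
\end{equation}
If $\set V$ is deterministic and $\mu$ is an integer, shrink or enlarge each $\set V_i$ to dimension
$t_i\mu$. Enlarging lowers no score. Removing one dimension lowers each score by at most one, since
$i$ occurs at most once in a test. This proves \eqref{eq:avg} in that case. In general, $\set V$
takes finitely many values, and by continuity we may assume that their probabilities and $\mu$ are
rational. Dimensions and scores add under direct sums, so clearing denominators reduces the claim to
the first case. The lemma follows from \eqref{eq:avg} with $\mu=Mb$ and from \eqref{eq:dims}.
\end{IEEEproof}

\subsection{Completing the Converse}

By the conditional independence of the chains,
\[
\HH(A)=\HH(\Ab)+\II(y,w;A\mid\Ab)+\sum_{e\text{ not a base chain}}\HH(A_e\mid\sigma_e).
\]
Since $h_i=bs_i+\delta_i-(bs_i-z_i)^+$, inequality \eqref{eq:short} shows that the first term is at
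least $K(b\sum_{i=1}^r s_i+\delta-\eta)$. By \eqref{eq:w}, the second term is at least $bTs_0$. By
\eqref{eq:chain}, \eqref{eq:demand}, and $s(v)\ge2K$, the third term is at least
\[
2KZ+\sum_\tau z_\tau^{\mathrm{fill}}+\sum_v s(v)z_v^{\mathrm{tail}}
\ge2K(Z+x)+\sum_\tau z_\tau^{\mathrm{fill}}+b\sum_v s(v)^2 .
\]
Here $Z+x=\eta+bTs_0$. By \eqref{eq:fill} and Lemma~\ref{lem:lin},
$\sum_\tau z_\tau^{\mathrm{fill}}\ge bTs_0-\gamma Mb-25T\delta-T\eta$. Collecting terms and using
\eqref{eq:lambda},
\[
\HH(A)\ge b(\lambda-k)+(K-25T)\delta+(K-T)\eta\ge b(\lambda-k).
\]
Lemma~\ref{lem:stat} now gives $\DD\ge\beta k+b(\lambda-k)\ge b\lambda$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:values}}
\label{app:values}

By Theorem~\ref{thm:main}, it suffices to exhibit rank programs with suitable values. An unknown
matrix whose dimensions are fixed multiples of $\mu$ is understood as an array of variables. We
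write $\rho_{\bm A}(j)=\rk\bm A^j$.

A \emph{pair} $(\bm A,\bm A_0)$ consists of two commuting square matrices. Its \emph{operator} is the
restriction of $\bm A$ to $\im\bm A_0$. The \emph{defect} from $(\bm A,\bm A_0)$ to
$(\bm B,\bm B_0)$ is
\[
\Delta=\rk\bigl((\bm B\bm S-\bm S\bm A)\bm A_0\bigr)+\rk\bm A_0-\rk(\bm S\bm A_0),
\]
where $\bm S=\bm B_0\bm S'$ and $\bm S'$ is a new unknown matrix.

\begin{lemma}
\label{lem:compare}
For all $\bm S'$ and all $j\ge0$, we have $\rk(\bm A^j\bm A_0)\le\rk(\bm B^j\bm B_0)+(j+1)\Delta$.
Conversely, suppose that both operators are nilpotent and that, after deleting Jordan blocks of
total size $d$ from the first, its remaining blocks occur, with multiplicity, among those of the
second. Then $\Delta\le d$ for some $\bm S'$.
\end{lemma}
\begin{IEEEproof}
The kernel of $\bm S$ on $\im\bm A_0\supseteq\im(\bm A^j\bm A_0)$ has dimension at most $\Delta$, so
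$\rk(\bm A^j\bm A_0)\le\rk(\bm S\bm A^j\bm A_0)+\Delta$. Moreover,
\[
\bm B^j\bm S\bm A_0-\bm S\bm A^j\bm A_0
=\sum_{i=0}^{j-1}\bm B^{j-1-i}(\bm B\bm S-\bm S\bm A)\bm A_0\bm A^i
\]
has rank at most $j\Delta$, and $\rk(\bm B^j\bm S\bm A_0)\le\rk(\bm B^j\bm B_0)$. For the converse,
let $\bm S$ vanish on the deleted blocks and on a complement of $\im\bm A_0$, and let it map the
Jordan bases of the other blocks to those of their counterparts. Then
$\im\bm S\subseteq\im\bm B_0$, so $\bm S$ has the required form, and $\Delta=d$.
\end{IEEEproof}

\subsection{A Transcendental Value}

Let $\bm W$ be an unknown $2\mu\times2\mu$ matrix. Let $\bm Y$ be the product of unknown
$2\mu\times\mu$ and $\mu\times2\mu$ matrices, so that $\bm Y$ ranges over the matrices of rank at
most $\mu$. Let $\Delta_1$ be the defect from $(\bm Y^2\oplus\bm Y^2,\bm Y^2\oplus\bm Y^2)$ to
$(\bm Y,\bm Y)$, and let $\Delta_2$ be the defect from $(\bm W\oplus\bm W,\bm W\oplus\bm W)$ to
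$(\bm W\oplus\bm Y,\bm W^2\oplus\bm Y)$. We show that
\[
\Phi=\rk\bm W-2\Delta_1-2\Delta_2
\]
has value $3\vartheta-1$.

For $j\ge1$, define $\psi(j)=\frac32\sum_{i\ge0}4^{-i}(2^i-j)^+$. This function equals $1/j$ at
powers of two and is affine between them. Since $\sum_{j\ge1}2^{-j}(d-j)^+=d-2+2^{1-d}$ for every
integer $d\ge1$,
\begin{equation}
\sum_{j\ge1}2^{-j}\psi(j)=\frac32\sum_{i\ge0}4^{-i}\bigl(2^i-2+2^{1-2^i}\bigr)=3\vartheta-1 .
\label{eq:psi}
\end{equation}

\emph{Upper bound.} By Lemma~\ref{lem:compare}, for all $j\ge1$,
\begin{align}
2\rho_{\bm Y}(2j)&\le\rho_{\bm Y}(j)+j\Delta_1,\label{eq:Y}\\
2\rho_{\bm W}(j)&\le\rho_{\bm W}(j+1)+\rho_{\bm Y}(j)+j\Delta_2.\label{eq:W}
\end{align}
By induction, \eqref{eq:Y} gives $\rho_{\bm Y}(j)\le\psi(j)\mu+j\Delta_1$ when $j$ is a power of
two. The function $\rho_{\bm Y}$ is convex, since
$\rho_{\bm Y}(j)-\rho_{\bm Y}(j+1)=\dim(\ker\bm Y\cap\im\bm Y^j)$ is nonincreasing. The bound
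therefore holds for all $j\ge1$. Multiply \eqref{eq:W} by $2^{-j}$ and sum over $j\ge1$. The terms
in $\rho_{\bm W}$ telescope, and $\sum_j j2^{-j}=2$. By \eqref{eq:psi}, we get
$\rk\bm W\le(3\vartheta-1)\mu+2\Delta_1+2\Delta_2$.

\emph{Lower bound.} Fix $t\ge1$. Put $p_{2^i}=4^{t-i}2^{2^t}$ for $i\in\Nat t$, and $p_j=0$ for all
other $j$. For $j\ge2$, the integers $q_j=\sum_{j'\ge j}2^{j-j'-1}p_{j'}$ satisfy
$2q_j=q_{j+1}+p_j$. Let $\bm Y$ and $\bm W$ consist of $p_j$ and $q_j$ nilpotent Jordan blocks of
each size $j\ge2$, respectively, and let $\mu=\rk\bm Y$.

The square of a block of size $2^{i+1}$ consists of two blocks of size $2^i$. Hence, the blocks of
$\bm Y^2\oplus\bm Y^2$ of size at least two occur among those of $\bm Y$, and $\Delta_1=0$ is
possible. The two operators in $\Delta_2$ have $2q_j$ and $q_{j+1}+p_j$ blocks of size $j-1$, so
they are similar. Thus $\Delta_2=0$ is possible, and \eqref{eq:W} then holds with equality. It
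follows that $\rk\bm W=\sum_{j\ge1}2^{-j}\rho_{\bm Y}(j)\le\mu$.

The size of each of $\bm Y$ and $\bm W$ is at most twice its rank. Both can therefore be padded with
zeros to size $2\mu$, which changes none of the operators. As $t\to\infty$, the ratio
$\rho_{\bm Y}(j)/\mu\le1$ tends to $\psi(j)$ for each $j$. By \eqref{eq:psi}, $\Phi/\mu$ tends to
$3\vartheta-1$.

\emph{Transcendence.} By Ridout's theorem \cite{Rid}, for a real algebraic number $\xi$ and
$\epsilon>0$, only finitely many fractions $p/2^d$ satisfy $0<|\xi-p/2^d|<2^{-(1+\epsilon)d}$. Let
$e_i=2^i+2i$. The $i$-th partial sum of $\vartheta$ has denominator $2^{e_i}$ and a positive error of
at most $2^{1-e_{i+1}}$. Since $e_{i+1}/e_i\to2$, the number $\vartheta$ is transcendental. This
proves the first part.

\subsection{Algebraic Values}

Every real number field $\mathbb K$ is generated by a Pisot number, i.e., a real algebraic integer
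greater than one whose other conjugates have modulus less than one \cite[Ch.~I]{Sal}. Let
$\alpha\in(0,1)$ be its reciprocal. Then $\mathbb Q(\alpha)=\mathbb K$, and $\alpha$ is a simple
root of an integer polynomial $\pi(z)=\sum_i\pi_iz^i$ whose other roots have modulus greater than
one. We construct a rank program of value $\alpha$.

Let $\bm W$ be an unknown $\mu\times\mu$ matrix. Form one pair as the direct sum of $\pi_i$ copies
of $(\bm W,\bm W^i)$ over all $i$ with $\pi_i>0$, and a second pair from $-\pi_i$ copies over all $i$
with $\pi_i<0$. Let $\Delta$ be the sum of the defects between these pairs in both directions. By
Lemma~\ref{lem:compare},
\[
\Bigl|\sum_i\pi_i\rho_{\bm W}(j+i)\Bigr|\le(j+1)\Delta\qquad(j\ge0).
\]
The series $(z-\alpha)/\pi(z)=\sum_{j\ge0}\omega_jz^j$ has radius of convergence greater than one,
and $\rho_{\bm W}$ is bounded. Therefore,
\[
\rk\bm W-\alpha\mu=\sum_{j\ge0}\omega_j\sum_i\pi_i\rho_{\bm W}(j+i)\le C\Delta
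\]
for an integer $C\ge\sum_j(j+1)|\omega_j|$. So $\Phi=\rk\bm W-C\Delta$ has value at most $\alpha$.

Conversely, let $\bm W$ have $\lfloor(1-\alpha)^2\alpha^{j-1}\mu\rfloor$ nilpotent Jordan blocks of
each size $j\ge1$. Their total size is at most $\mu$ and falls short of it by $O(\log^2\mu)$, and we
pad with blocks of size one. The restriction of $\bm W$ to $\im\bm W^i$ has as many blocks of size
$j$ as $\bm W$ has of size $j+i$. Since $\pi(\alpha)=0$, the block counts of the two operators differ
by $O(\log^2\mu)$ in size one and by $O(1)$ in every other size, and all sizes are $O(\log\mu)$. By
Lemma~\ref{lem:compare}, $\Delta=O(\log^2\mu)$ is possible. Also, $\rk\bm W$ is $\mu$ minus the
number of blocks, so $\rk\bm W=\alpha\mu+O(\log^2\mu)$. Hence $\val(\Phi)=\alpha$, and
$\CC_\infty(\set C)=k/(a-M\alpha)$ generates $\mathbb K$.\hfill\IEEEQED

\end{document}
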